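# Data splitting has a blind window in overparameterized regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed ridgeless regression, each of $M$ machines sends its minimum norm interpolant to a central node, which averages them. We ask how much the central node could learn from these vectors by any method, and how this depends on the split. For Gaussian data in dimension $d$, with $\gamma d<d$ samples per machine and an unknown covariance of condition number at most $L$, we determine the minimax risk for every signal-to-noise ratio and all $M\gtrsim d$. The rate has two phase transitions, at $\gamma=1/(L+1)$ and $\gamma=L/(L+1)$. Between them, strong and weak features can produce the same scatter, and learning the covariance takes $d^2$ interpolants instead of $d$. As a result, splitting the same data over twice as many machines can reduce the best attainable risk by a factor of order $d$. The lower bound rests on a closed formula for the finite sample density of the minimum norm interpolant.

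## 1 Introduction

When a dataset is too large for one machine, or cannot be pooled, a standard remedy is to fit a model on each of $M$ blocks and to transmit only the fitted models. A central node then merges them, usually by averaging. This scheme is well understood for underparameterized models [RN16] and for kernel ridge regression [ZDW15].

Mücke, Reiss, Rungenhagen and Klein [MRRK22] study the case in which every machine interpolates its data. They show that the number of splits acts as a regularization parameter, and they measure its effect by a relative efficiency. Exact asymptotics for such averages are given in [PDK23]. Dobriban and Sheng [DS20] find the optimal weights for local ridge estimators. Rescaling also removes the bias of overparameterized models when the features are isotropic [BD26]. For an anisotropic covariance, however, each direction is shrunk by a different factor, and fixed weights cannot undo this.

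Recent work on model merging estimates feature covariances from the trained weights themselves [AH26, X26]. A related idea in federated learning uses the scatter of local means [G24]. These works propose algorithms and do not address the limits of what the transmitted vectors reveal.

We keep the local estimators of [MRRK22] and allow an arbitrary merging rule. *How does the information in the local interpolants depend on the size of the blocks?* The known critical block size is the interpolation threshold, where the variance explodes. Below it, one might expect a constant factor in the block size to cost only a constant factor in accuracy. This turns out to be false.

**Contributions.**

**1.** We derive the exact density of the minimum norm interpolant for Gaussian data with arbitrary covariance.

**2.** We determine the minimax risk of merging, without logarithmic gaps. For signal norm $\rho$ and noise level $\sigma$, it is of order
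$$\min\Big\{\rho^2,\ \frac{\sigma^2d}{M},\ \frac{\sigma^2+\rho^2d^{\,j}}{M}\Big\}.$$
Here $j=2$ in an explicit window of block sizes around $d/2$, and $j=1$ outside it.

**3.** We give a tuning-free rule that attains the middle term for $d\lesssim M\le d^3$. It regresses the squared norms of the interpolants on the interpolants.

**4.** We show that one further halving of the blocks can raise the efficiency of the best rule from order $1/d$ to order one.

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 draws consequences for efficiency, and Section 5 compares with earlier work. All proofs are in the Appendix.

**Notation.** We use $\|\cdot\|$ for the Euclidean and operator norms, and $O(\cdot)$ refers to these norms. The constants in $O$, $\lesssim$ and $\simeq$ depend only on the parameters $\gamma,L$ below. For a symmetric matrix, $A\simeq I$ means that all eigenvalues are of order one, and $\mathsf e_k(A)$ is the $k$-th elementary symmetric polynomial of the eigenvalues.

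## 2 Setup

### 2.1 Linear Regression

We observe $n$ independent copies of
$$y=\langle\beta,x\rangle+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad\varepsilon\sim\mathcal N(0,\sigma^2),$$
where $x\in\mathbb R^d$ and $\varepsilon$ are independent and $\sigma>0$. The excess risk of an estimator $\hat\beta$ is $\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$.

**Assumption 2.1.** For some $L>1$ and $\rho>0$, the unknown pair $\theta=(\beta,\Sigma)$ belongs to
$$\Theta=\{(\beta,\Sigma):\ \|\beta\|=\rho,\ \ L^{-1}I\preceq\Sigma\preceq I\}.$$

We put $\mathrm{SNR}=\rho^2/\sigma^2$. This ratio may depend on $d$ and $M$ in any way.

### 2.2 Merging Local Interpolants

The data are divided into $M$ blocks $(X_m,Y_m)$ of size $b=n/M\le d$. Machine $m$ transmits
$$\hat\beta_m=X_m^T(X_mX_m^T)^{-1}Y_m .$$
A *merging rule* is a measurable function $\Psi(\hat\beta_1,\dots,\hat\beta_M)$, which may depend on $b,L,\rho,\sigma$. The uniform average $\bar\beta_M$ is one example. The *minimax risk of merging* is
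$$\mathfrak R(M,b)=\inf\Big\{t:\ \text{some rule has }\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\Sigma^{1/2}(\Psi-\beta)\|^2>t\big)\le\tfrac14\Big\}.$$

**Assumption 2.2 (Local overparameterization).** We have $|b-\gamma d|\le1$ for a fixed $\gamma\in(0,1)\setminus\{\frac1{L+1},\frac L{L+1}\}$, and $d\ge d_0(\gamma,L)$.

**Definition 2.3 (Blind window).** The *blind window* is the interval $\big(\frac1{L+1},\frac L{L+1}\big)$. We set $j=2$ if $\gamma$ lies in it, and $j=1$ otherwise.

## 3 Main Results

We first give the law of one local interpolant and its low order moments. Upper and lower bounds for merging follow.

### 3.1 The Law of a Local Interpolant

For $v\ne0$, let $P_v^\perp$ be the orthogonal projection onto $v^\perp$, put $\delta=v-\beta$, and define
$$Q(v)=v^T\Sigma^{-1}v+\frac{\langle v,\delta\rangle^2}{\sigma^2},\qquad R(v)=\sigma^2+\delta^T\Sigma\delta,\qquad \Sigma_v=\Sigma-\frac{\Sigma\delta\delta^T\Sigma}{R(v)}.$$

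**Theorem 3.1 (Exact density).** For every $\Sigma\succ0$, $\beta\in\mathbb R^d$ and $1\le b\le d$, the interpolant $\hat\beta_1$ has density
$$f(v)=\frac{\Gamma(\frac{b+1}2)\,\Gamma(\frac{d-b+2}2)}{\pi^{(d+1)/2}\,\sigma\sqrt{\det\Sigma}}\cdot\frac{\|v\|^2\ \mathsf e_{b-1}(P_v^\perp\Sigma_vP_v^\perp)}{Q(v)^{(d-b+2)/2}\ R(v)^{(b-1)/2}}.$$

For $b=d$ this is the familiar multivariate Cauchy law. For $b=1$ it is the image of a Cauchy law under $v\mapsto v/\|v\|^2$.

### 3.2 What the Central Node Can See

From now on, Assumptions 2.1 and 2.2 are in force. Define
$$q=\mathbb E\operatorname{tr}(X_1X_1^T)^{-1},\qquad S=q\Sigma(I+q\Sigma)^{-1},\qquad D=S(I-S),$$
$$\kappa=\tfrac1d\operatorname{tr}D,\qquad p=D\beta,\qquad B=\langle\beta,p\rangle,\qquad\nu=\sigma^2q,\qquad\tau=B+\nu .$$
With $v=\hat\beta_1$, the central node can estimate
$$\mu=\mathbb Ev,\qquad C=d\operatorname{Cov}(v),\qquad g=d\operatorname{Cov}(v,\|v\|^2),\qquad V=d\operatorname{Var}\|v\|^2 .$$

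**Proposition 3.2.** Normalize $\rho^2+\sigma^2=1$. Then $\operatorname{tr}S=b+O(1)$ and $\mu=S\beta+O(\rho/d)$. Up to errors $O(1/d)$,
$$C=\frac{\tau D+pp^T}{\kappa},\qquad g=\frac{2\tau}{\kappa}\,p,\qquad V=\frac{2\tau^2}{\kappa}.$$

This result explains the window.

**1.** Averaging estimates $S\beta$. To remove the shrinkage, the central node needs $S$.

**2.** The scatter of the interpolants reveals $S(I-S)$, which does not distinguish an eigenvalue $s$ from $1-s$. Outside the window, all eigenvalues of $S$ lie on a known side of $1/2$, so there is no ambiguity.

**3.** Inside the window, the ambiguity occurs. In the strong-weak-features model of [MRRK22], let half of the eigenvalues of $\Sigma$ be $1$, the others $1/4$, and let $b=d/2$. To leading order, $S$ has eigenvalues $2/3$ and $1/3$, while $D=\frac29I$.

**4.** The vector $g$ gives access to $\beta$ without $S$.

To use the last observation, regress $\|\hat\beta_m\|^2$ on $\hat\beta_m$ by least squares with an intercept. This amounts to fitting a sphere to the interpolants. Let $\hat a$ be the slope and $\hat\eta$ the unexplained fraction of the variance, and set
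$$\hat\beta^{\,\mathrm{sph}}=\hat a/(1+\hat\eta).$$

**Proposition 3.3 (Sphere rule).** There is $c_0=c_0(\gamma,L)$ such that for $M\ge c_0d$, with probability at least $0.9$,
$$\|\hat\beta^{\,\mathrm{sph}}-\beta\|^2\lesssim\sigma^2\Big(\frac dM+\frac1{d^2}\Big).$$

### 3.3 Upper Bound

The term $d^{-2}$ can be removed, and for weak signals it is better to debias the average with an estimate of $\Sigma$.

**Theorem 3.4.** For all $\rho,\sigma>0$ and $M\ge c_0d$,
$$\mathfrak R(M,b)\lesssim\min\Big\{\rho^2,\ \frac{\sigma^2d}{M},\ \frac{\sigma^2+\rho^2d^{\,j}}{M}\Big\}.\tag{3.1}$$

The proof estimates $\Sigma$ with squared operator norm error $d^{\,j}/M$. Inside the window, this uses a third moment of the interpolants.

### 3.4 Lower Bound

No rule improves on (3.1), whatever features of the interpolants it uses.

**Theorem 3.5.** For all $\rho,\sigma>0$ and $M\ge1$,
$$\mathfrak R(M,b)\gtrsim\min\Big\{\rho^2,\ \frac{\sigma^2d}{M},\ \frac{\sigma^2+\rho^2d^{\,j}}{M}\Big\}.$$

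Thus both endpoints of the window are sharp. The window contains $\gamma=1/2$ for every $L>1$.

**Corollary 3.6 (Number of machines).** Let $1/d\le\mathrm{SNR}\le1$. Outside the window, $\mathfrak R/\rho^2\to0$ if and only if $M/d\to\infty$. Inside the window, $\mathfrak R/\rho^2\to0$ if and only if $\mathrm{SNR}\cdot M/d\to\infty$.

## 4 Remarks about efficiency

Least squares on the pooled data has risk of order $\sigma^2d/n\simeq\sigma^2/M$. We use it as the benchmark.

**Definition 4.1.** The *efficiency of optimal merging* is $\mathrm{Eff}(M,b)=(\sigma^2d/n)\,/\,\mathfrak R(M,b)$.

### 4.1 When merging loses nothing

Theorems 3.4 and 3.5 immediately give the following.

**Corollary 4.2.** If $M\ge c_0d\max\{1,1/\mathrm{SNR}\}$, then
$$\mathrm{Eff}(M,b)\simeq\max\Big\{\frac1d,\ \frac1{1+\mathrm{SNR}\cdot d^{\,j}}\Big\}.$$

Up to constants, a local interpolant is therefore worth its whole block exactly when $\mathrm{SNR}\lesssim d^{-j}$. It is worth a single observation when $\mathrm{SNR}\gtrsim d^{1-j}$.

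### 4.2 A gain of order $d$ from one more split

In [MRRK22], the gain from splitting is linear or quadratic in the optimal number of machines. Under optimal merging, a single doubling can give an unbounded gain.

**Corollary 4.3.** Let $\gamma$ lie in the window and $\gamma/2<1/(L+1)$, for instance $L=3$ and $\gamma=2/5$. Let $b$ be even, $\mathrm{SNR}=1/d$ and $M\ge c_0d^2$. Then
$$\mathrm{Eff}(M,b)\simeq1/d,\qquad\mathrm{Eff}(2M,b/2)\simeq1 .$$

Both systems use the same $n$ observations, and both stay away from the interpolation threshold.

## 5 Discussion

**Comparison to weighted averaging.** A combination with deterministic weights, as in [MRRK22] or with the limiting weights of [DS20], has its mean on the line $\mathbb R\mu$. For the parameter in the proof of Theorem 3.5, the distance from $\beta$ to this line is of order $\rho$. Such combinations therefore have worst-case expected risk $\gtrsim\rho^2$ for every $M$, whereas (3.1) tends to zero. If $\Sigma$ were known, debiasing the average would give $(\sigma^2+\rho^2)/M$ for every $\gamma$. The window is thus a cost of not knowing $\Sigma$.

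**Comparison to the distribution theory of ridgeless regression.** Han and Xu [HX23] approximate the interpolant by a Gaussian vector with mean $S\beta$ and covariance proportional to $D$, to leading order. Their theory extends to non-Gaussian designs. It does not resolve the effects needed here: for the Gaussian surrogate, $g$ would be proportional to $DS\beta$ rather than $D\beta$. Exact laws are classical for $b\ge d$, see e.g. [M20]. To our knowledge, Theorem 3.1 is new for $1<b<d$.

**Origin of the tools.** The density is computed by a change of variables of Kac–Rice type. Fitting a sphere by linear regression is due to Kåsa [K76]. Our bias correction is a form of indirect inference [GMR93].

**Limitations.** We treat Gaussian data with bounded condition number. The endpoints of the window are left open, as is the case of high SNR with $M<c_0d$. Apart from the sphere rule, we make no claim of computational efficiency.

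## References

[AH26] M. G. Abdel Hameed et al. Model merging via data-free covariance estimation. arXiv:2604.01329.

[BD26] D. Boharon, Y. Dar. Transfer learning of linear regression with multiple pretrained models. arXiv:2602.16531.

[DS20] E. Dobriban, Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

[G24] D. Goswami et al. Covariances for free. arXiv:2412.14326.

[GMR93] C. Gouriéroux, A. Monfort, E. Renault. Indirect inference. *J. Appl. Econometrics*, 1993.

[HX23] Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

[K76] I. Kåsa. A circle fitting procedure and its error analysis. *IEEE Trans. Instrum. Meas.*, 1976.

[M20] A. Mozeika et al. Exact results on high-dimensional linear regression via statistical physics. arXiv:2009.13229.

[MRRK22] N. Mücke, E. Reiss, J. Rungenhagen, M. Klein. Data splitting improves statistical performance in overparameterized regimes. *AISTATS*, 2022. arXiv:2110.10956.

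[PDK23] P. Patil, J.-H. Du, A. K. Kuchibhotla. Bagging in overparameterized learning. *JMLR*, 2023.

[RN16] J. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 2016.

[T18] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018.

[X26] B. Xu et al. ACE-Merging: Data-free model merging with adaptive covariance estimation. arXiv:2603.02945.

[ZDW15] Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

## Appendix A. Proofs of Section 3

We drop the block index and write $v$ for the local interpolant.

### A.1 Proofs of Section 3.1

*Proof of Theorem 3.1.* Write $v=X^T\alpha$ with $Y=XX^T\alpha$. Let $\varphi_\sigma$ and $\varphi_\Sigma$ be the densities of the noise and of a row $x_i$. For $F\ge0$, the substitution $Y\mapsto\alpha$ gives
$$\mathbb EF(v)=\int_{\mathbb R^b}\mathbb E_X\Big[F(X^T\alpha)\det(XX^T)\prod_{i=1}^b\varphi_\sigma(\langle x_i,X^T\alpha-\beta\rangle)\Big]d\alpha .$$
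The law of $X$ is invariant under rotations from the left, so the integrand depends only on $t=\|\alpha\|$. We may take $\alpha=(t,0,\dots,0)$, with measure $\frac{2\pi^{b/2}}{\Gamma(b/2)}t^{b-1}dt$. Then $v=tx_1$, and
$$\det(XX^T)=\|x_1\|^2\det(X'P_v^\perp X'^T),$$
where $X'$ consists of the other $b-1$ rows.

Each of these rows carries the weight
$$\varphi_\Sigma(x)\varphi_\sigma(\langle x,\delta\rangle)=(2\pi R)^{-1/2}\varphi_{\Sigma_v}(x).$$
Apply the Cauchy–Binet formula in an eigenbasis of $P_v^\perp\Sigma_vP_v^\perp$. A standard Gaussian $k\times k$ determinant has second moment $k!$, so integration over $X'$ yields
$$(2\pi R)^{-(b-1)/2}\,(b-1)!\ \mathsf e_{b-1}(P_v^\perp\Sigma_vP_v^\perp).$$
After the substitution $x_1=v/t$, the first row contributes
$$\frac{\|v\|^2}{(2\pi)^{(d+1)/2}\sigma\sqrt{\det\Sigma}}\int_0^\infty t^{b-d-3}e^{-Q/(2t^2)}dt .$$
The integral equals $2^{(d-b)/2}\Gamma(\frac{d-b+2}2)Q^{-(d-b+2)/2}$. Multiply the factors and use $\Gamma(b)/\Gamma(\frac b2)=2^{b-1}\Gamma(\frac{b+1}2)/\sqrt\pi$. ∎

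### A.2 Proofs of Section 3.2

By scaling, we assume $\rho^2+\sigma^2=1$ from now on. Lemmas A.1 and A.2 hold more generally for all $\|\beta\|\le2$, $\sigma\le1$ and $(2L)^{-1}I\preceq\Sigma\preceq2I$.

Dividing the data by $\sqrt d$ does not change $v$. We therefore write
$$X=d^{-1/2}Z\Sigma^{1/2},\qquad Y=X\beta+\sigma\zeta,\qquad\zeta\sim\mathcal N(0,I_b/d),$$
where $Z$ is standard Gaussian. Put
$$H=(XX^T)^{-1},\quad\alpha=HY,\quad P=X^THX,\quad\Pi=I-P,\quad\hat q=\tfrac1d\operatorname{tr}H,\quad z=\zeta^T\alpha .$$
Then $q=\mathbb E\hat q$, and
$$\phi:=\|v\|^2=\langle\beta,v\rangle+\sigma z.\tag{A.1}$$
A bar denotes the mean of a random quantity and a tilde its centered version.

A *word* is a sum of boundedly many products of boundedly many factors. Each factor is $X$, $X^T$, $H$, $\zeta$, $\zeta^T$ or a deterministic matrix of bounded norm. We write $F=O_*(t)$ if $\|F\|_{L^k}\lesssim t$ for each fixed $k$ and large $d$. Only finitely many $k$ are needed. Bounds for expectations of vectors and matrices are obtained by testing against deterministic unit vectors.

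**Lemma A.1.** Every word has norm $O_*(1)$. Every scalar word satisfies $\tilde F=O_*(d^{-1/2})$. Moreover, $\tilde q:=\hat q-q=O_*(1/d)$ and $q\simeq1$.

*Proof.* The variables $\|Z\|/\sqrt d$ and $\|\zeta\|$ are $O_*(1)$. So is $d/s_{\min}(Z)^2$. Indeed, it is bounded outside an event of probability $e^{-cd}$, and $\operatorname{tr}(ZZ^T)^{-1}$ is a sum of $b$ inverse $\chi^2_{d-b+1}$ variables. This proves the first claim. Also $\hat q\ge\frac bd\|X\|^{-2}$, whence $q\simeq1$.

Differentiating factor by factor shows that the gradient of a scalar word with respect to $(Z,\sqrt d\,\zeta)$ has norm $O_*(d^{-1/2})$. The gradient of $\hat q$ has norm $O_*(1/d)$. Words are smooth off an algebraic set of codimension at least two, so they lie in the Gaussian Sobolev spaces. The Gaussian Poincaré inequality $\|\tilde F\|_{L^k}\le c_k\|\nabla F\|_{L^k}$ completes the proof. ∎

In particular, $S$, $I-S$ and $D$ are $\simeq I$. For scalar words we also get
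$$\begin{aligned}\mathbb E[F_1F_2]&=\bar F_1\bar F_2+O(d^{-1}),\\ \operatorname{Cov}(F_1F_2,F_3)&=\bar F_1\operatorname{Cov}(F_2,F_3)+\bar F_2\operatorname{Cov}(F_1,F_3)+O(d^{-3/2}).\end{aligned}\tag{A.2}$$

Let $\Lambda=\begin{pmatrix}C&h\\h^T&U\end{pmatrix}$ be $d$ times the covariance matrix of $(v,z)$, and let $T=d^2\,\mathbb E[\tilde v\tilde v^T\tilde\phi]$. Put
$$q_k=\tfrac1d\mathbb E\operatorname{tr}H^k,\qquad\chi=q_3\kappa^2/q^3,\qquad B'=\langle p,S\beta\rangle .$$

**Lemma A.2.** We have $\bar P=S+O(1/d)$, $\Lambda=\Lambda_\circ+O(1/d)$ and $T=T_\circ+O(d^{-1/2})$, where
$$\Lambda_\circ=\frac1\kappa\begin{pmatrix}\tau D+pp^T&\sigma qp\\ \sigma qp^T&q(\tau+\nu)\end{pmatrix},$$
$$T_\circ=\frac2{\kappa^2}\Big[\tau^2(\chi I-S)D-2\tau B'D+3(\chi\tau-B')pp^T-3\tau(Spp^T+pp^TS)\Big].$$

*Proof.* **Integration by parts.** Put
$$r=\beta-v,\quad a=\|\alpha\|^2,\quad a'=\alpha^TH\alpha,\quad w=X^TH\alpha,\quad w'=X^TH^2\alpha .$$
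Let $\partial_u$ be the derivative in the direction $\dot X=\alpha u^T$ with $\zeta$ fixed, and define the vector $\partial F$ by $\langle\partial F,u\rangle=\partial_uF$. For any direction $\dot X$ we have $\dot\alpha=H(\dot Xr-X\dot X^T\alpha)$. Hence
$$\partial_uv=a\Pi u+\langle u,r\rangle w,\qquad\partial\phi=2ar,\qquad\partial\hat q=-\tfrac2dw',\qquad\partial a=2a'r-2aw,$$
$$\partial_uP=\Pi uw^T+wu^T\Pi,\qquad\partial_uw=a'\Pi u-\langle u,w\rangle w+\langle u,r\rangle w'-aX^TH^2Xu .$$
Gaussian integration by parts in the factor $X^T$ of $v=X^T\alpha$ gives
$$\Sigma^{-1}\mathbb E[vF]=\mathbb E[(\hat qr-w/d)F]+\tfrac1d\mathbb E\,\partial F .$$
Since $(\Sigma^{-1}+qI)^{-1}=S/q$, this reads
$$\mathbb E[(v-S\beta)F]=\frac Sq\Big\{\frac1d\mathbb E\,\partial F+\mathbb E[(\tilde qr-w/d)F]\Big\}.\tag{A.3}$$

**First and second moments.** Taking $F=1$ gives $\bar P\beta=S\beta+O(1/d)$ for every unit $\beta$, which is the first claim. Taking $F=\tilde q$ gives $\mathbb E[\tilde v\tilde q]=O(d^{-2})$.

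Next take $F=\langle u,\tilde v\rangle$. Since $r=\bar r-\tilde v$, the last expectation in (A.3) is $O(d^{-2})$. With (A.2), we obtain
$$C=q^{-1}(\bar aD+p\bar w^T)+O(1/d).$$
For $\beta=0$ and $\sigma=1$, this says that $N:=\mathbb E[X^TH^2X]=q_2D/q+O(1/d)$. As $\operatorname{tr}N=dq$, it follows that $q_2=q^2/\kappa$ and $N=qD/\kappa$, up to $O(1/d)$. For general $\beta$ and $\sigma$, with the same error,
$$\bar w=N\beta=qp/\kappa,\qquad\bar a=\beta^TN\beta+\sigma^2q_2=q\tau/\kappa .$$
This gives the formula for $C$. Since $\mathbb E[z\mid X]=\sigma\hat q$, conditioning on $X$ yields
$$h=\sigma N\beta+\sigma d\,\mathbb E[\tilde v\tilde q],\qquad U=\beta^TN\beta+2\sigma^2q_2+\sigma^2d\,\mathbb E\tilde q^2 .$$
These are the remaining entries of $\Lambda_\circ$, up to $O(1/d)$.

**Third moment.** Below, $\approx$ means equality up to $O(d^{-1/2})$. Taking $F=\tilde q\tilde\phi$ in (A.3) gives $\mathbb E[\tilde v\tilde q\tilde\phi]=O(d^{-5/2})$. Consequently, if $F$ is the centered version of $\langle u,\tilde v\rangle\tilde\phi$, the last expectation in (A.3) is $O(d^{-5/2})$. Writing $[F,F']=d\operatorname{Cov}(F,F')$ and using (A.2), we find
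$$T\approx\frac Sq\Big\{[a,\phi](I-S)-\bar a[P,\phi]-g\bar w^T-2\bar aC+\bar r\big([w,\phi]+2[v,a]\big)^T\Big\}.\tag{A.4}$$
Here $g=C\beta+\sigma h\approx2\tau p/\kappa$.

Let $\partial'$ be the derivative in the direction $\dot Y=\alpha$ with $X$ fixed. Then $\partial'a=2a'$, $\partial'w=w'$ and $\partial'P=0$. For scalar words in $(X,Y)$, integration by parts in $\zeta$ gives $\mathbb E[zF]=\sigma\mathbb E[\hat qF]+\frac\sigma d\mathbb E\,\partial'F$. Together with (A.1) and (A.3), this implies
$$[v,F]\approx q^{-1}S\,\mathbb E\,\partial F,\qquad[F,\phi]\approx\mathbb E\big[q^{-1}\partial_{S\beta}F+\sigma^2\partial'F\big].\tag{A.5}$$

For $\beta=0$ and $\sigma=1$, conditioning on $X$ shows that $T\approx2\mathbb E[X^TH^3X]$, while $[a,\phi]\approx2q_3$. Thus (A.4) gives $\mathbb E[X^TH^3X]\approx\frac{q^2}{\kappa^2}(\chi I-S)D$. For general $\beta$ and $\sigma$, therefore,
$$\bar w'\approx\frac{q^2}{\kappa^2}(\chi I-S)p,\qquad\bar a'\approx\frac{q^2}{\kappa^2}(\chi\tau-B').$$
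Now (A.5) and the derivatives listed above give
$$[a,\phi]\approx\frac{2q\tau}{\kappa^2}(\chi\tau-2B'),\qquad[P,\phi]\approx\frac2\kappa pp^T,$$
$$[w,\phi]\approx[v,a]\approx\frac{2q}{\kappa^2}\big((\chi\tau-B')p-\tau Sp\big).$$
Substitution in (A.4) yields $T_\circ$. ∎

*Proof of Proposition 3.2.* We have $\mu=\bar P\beta$ and $\operatorname{tr}\bar P=b$. By (A.1),
$$g=C\beta+\sigma h,\qquad V=\beta^TC\beta+2\sigma\beta^Th+\sigma^2U.\tag{A.6}$$
The claims follow from Lemma A.2. ∎

The entries of $\Lambda_\circ$ satisfy
$$C_\circ^{-1}h_\circ=\frac{\sigma q}{\tau+B}\,\beta,\qquad U_\circ-h_\circ^TC_\circ^{-1}h_\circ=\frac{2q\tau^2}{\kappa(\tau+B)}.\tag{A.7}$$
Hence $\Lambda\simeq I$ whenever $\|\beta\|^2+\sigma^2\simeq1$. Let $\hat\Lambda$ be $d$ times the sample covariance of the $M$ pairs $(v,z)$.

**Lemma A.3.** Let $M\ge c_0d$. There is an estimator $\hat T$, based on the interpolants, such that with probability at least $0.9$,
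$$\|\bar\beta_M-\mu\|\lesssim M^{-1/2},\qquad\|\hat\Lambda-\Lambda\|\lesssim\sqrt{d/M},\qquad\|\hat T-T\|\lesssim d/\sqrt M .$$

*Proof.* The first bound is Markov's inequality.

For the second, we use the following case of [T18]. Let $\xi_1,\dots,\xi_M\in\mathbb R^k$ be i.i.d., centered and isotropic, with $M\ge2k$ and with uniformly bounded eighth moments of their one-dimensional marginals. Then, with probability at least $1-1/k$,
$$\Big\|\frac1M\sum_m\xi_m\xi_m^T-I\Big\|\lesssim\frac1M\max_m\|\xi_m\|^2+\sqrt{k/M}.$$
Take $\xi=\sqrt d\,\Lambda^{-1/2}(\tilde v,\tilde z)$. Lemma A.1 gives the moment condition and $\operatorname{Var}\|\xi\|^2\lesssim d$. Thus $\max_m\|\xi_m\|^2\lesssim d+\sqrt{dM}$ with probability $0.99$. Empirical centering adds $O(d/M)$ with probability $0.99$.

For the third, group the machines in triples. The matrix
$$\tfrac{d^2}6\,(2v_1-v_2-v_3)(2v_1-v_2-v_3)^T\,(2\phi_1-\phi_2-\phi_3)$$
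has mean $T$, and its quadratic form at a unit vector has variance $O(d)$. The median of means over $\lceil c'd\rceil$ groups estimates this form to accuracy $O(d/\sqrt M)$, with failure probability at most $e^{-c'd/8}$. Take $c'$ large and apply a union bound over a $\frac14$-net of size at most $9^d$. Let $\hat T$ be a symmetric matrix whose quadratic form best fits the medians, uniformly on the net. The operator norm of $\hat T-T$ is at most twice the maximum modulus of its quadratic form on the net. ∎

*Proof of Proposition 3.3.* For any covariance data $(C,g,V)$, put $\eta=1-g^TC^{-1}g/V$ and $\beta^\sharp=C^{-1}g/(1+\eta)$. The sphere rule is $\beta^\sharp$ at the sample moments. By (A.6),
$$\frac\eta{\sigma^2}=\frac{U-h^TC^{-1}h}V,\qquad\frac{\beta^\sharp-\beta}\sigma=\frac{C^{-1}h-(\eta/\sigma)\beta}{1+\eta}.\tag{A.8}$$
As functions of $(\beta,\Lambda)$, both expressions have bounded first and second derivatives within a fixed distance of $(\beta,\Lambda_\circ)$, uniformly in $\sigma\le1$. At $\Lambda_\circ$, (A.7) gives $\eta=\nu/(\tau+B)$ and $\beta^\sharp=\beta$. Finally, $\|\hat\Lambda-\Lambda_\circ\|\lesssim\sqrt{d/M}+1/d$. ∎

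### A.3 Proofs of Section 3.3

Equip the parameters with the norm $\|\beta\|+\|\Sigma\|$, and let $\Theta^+$ be a neighborhood of $\Theta$ of small fixed radius. Collect the exact and approximate moments in
$$\mathbf m(\theta)=(b/d,\ \mu,\ \Lambda,\ T),\qquad\mathbf m_\circ(\theta)=(\operatorname{tr}S/d,\ S\beta,\ \Lambda_\circ,\ T_\circ).$$

**Lemma A.4.** There is a map $\Sigma^\sharp$ of the observable moments $(b/d,\mu,C,g,V,T)$ that returns $\Sigma$ at $\mathbf m_\circ(\theta)$ for every $\theta\in\Theta^+$. It uses $T$ only if $j=2$. Viewed through (A.6) as a function of $(\beta,\mathbf m)$, it has bounded first and second derivatives within a fixed distance of $(\beta,\mathbf m_\circ(\theta))$.

*Proof.* Put $G=C-gg^T/(2V)$. At $\mathbf m_\circ$ we have $G=\tau D/\kappa$, so the following identities are exact there:
$$\tau=\frac{\operatorname{tr}G}d,\quad\kappa=\frac{2\tau^2}V,\quad D=\frac\kappa\tau G,\quad q=\frac{2\tau\eta}{\sigma^2(1+\eta)},\quad p=D\beta^\sharp,\quad B'=\langle p,\mu\rangle .$$

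It remains to find $S$. Its eigenvalues $s_i$ have mean $\gamma+O(1/d)$, and their odds $s_i/(1-s_i)$ are the eigenvalues of $q\Sigma$. If $\gamma<1/(L+1)$, then $L\gamma/(1-\gamma)<1$, and hence all $s_i\le\frac12-c$ on $\Theta^+$. Likewise, all $s_i\ge\frac12+c$ if $\gamma>L/(L+1)$. For $j=1$, therefore,
$$S=\tfrac12I\mp(\tfrac14I-D)^{1/2},$$
with a known sign and $\frac14I-D\simeq I$. For $j=2$, solve the formula for $T_\circ$, using $Sp=D\mu$:
$$S=\chi\Big(I+\frac3\tau p\,\beta^{\sharp T}\Big)-\frac1{\tau^2}\Big[\frac{\kappa^2}2T+2\tau B'D+3B'pp^T+3\tau(D\mu p^T+p\mu^TD)\Big]D^{-1}.$$
The scalar $\chi$ is determined by equating $\operatorname{tr}S/d$ with the first component of $\mathbf m$. Its coefficient in this equation is $1+O(1/d)$.

We use these formulas as definitions near $\mathbf m_\circ$, and set $\Sigma^\sharp=q^{-1}S(I-S)^{-1}$. Each step is a sum, a product, a normalized trace, or an inverse or square root of a well-conditioned quantity. The division by $\sigma^2$ is harmless by (A.8). The derivative bounds follow. ∎

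At the exact moments, the two maps have a small bias. Write
$$\beta^\sharp(\mathbf m(\theta))=\beta+\sigma\Delta_1(\theta),\qquad\Sigma^\sharp(\mathbf m(\theta))=\Sigma+\Delta_2(\theta).$$

**Lemma A.5.** On $\Theta$, the maps $\Delta_1$ and $\Delta_2$ have Lipschitz constants $O(d^{-2/3})$ and $O(d^{-1/6})$, respectively.

*Proof.* Move $\theta$ at unit speed along a segment in $\Theta^+$, keeping $Z$ and $\zeta$ fixed. The derivatives of $\Sigma^{1/2}$ are bounded, so derivatives of words are words. By Lemma A.1, the first three derivatives of $\bar P,\mu,\Lambda,q,q_3$ are $O(1)$, and hence so are those of $\mathbf m_\circ$. Those of $T$ are $O(\sqrt d)$, since each is $d^2$ times a bounded sum of third central moments of words.

Taylor's formula gives the Landau–Kolmogorov inequality
$$\|F'(0)\|\lesssim\ell^{-1}\sup_{[0,\ell]}\|F\|+\ell^2\sup_{[0,\ell]}\|F'''\|.$$
Apply it to $\mathbf m-\mathbf m_\circ$ with $\ell=d^{-1/3}$, at points within half the radius of $\Theta^+$ from $\Theta$. By Lemma A.2, the derivative of $T-T_\circ$ is $O(d^{-1/6})$, and the derivatives of the other components are $O(d^{-2/3})$.

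Each $\Delta_i$ is the difference of a map with two bounded derivatives at $(\beta,\mathbf m)$ and at $(\beta,\mathbf m_\circ)$, and $\Delta_1$ does not involve $T$. The chain rule proves the claim for nearby parameters. For parameters at distance $\gtrsim1$, use $\Delta_1=O(1/d)$ and $\Delta_2=O(d^{-1/2})$. ∎

*Proof of Theorem 3.4.* The zero rule has risk at most $\rho^2$. If $j=2$ and $M<c_0d^2$, the third term in (3.1) is $\gtrsim\rho^2$, and Proposition 3.3 gives the second term. So assume $M\ge c_0d^{\,j}$.

Let $\hat\beta^\sharp$ and $\hat\Sigma^\sharp$ be the two maps at the estimated moments. On the event of Lemma A.3, the true parameter satisfies
$$\|\beta^\sharp(\mathbf m(\theta))-\hat\beta^\sharp\|\le c_1\sigma\sqrt{d/M},\qquad\|\Sigma^\sharp(\mathbf m(\theta))-\hat\Sigma^\sharp\|\le c_1\sqrt{d^{\,j}/M}.$$
Choose measurably any $(\hat\beta,\hat\Sigma)$ in the compact set $\Theta$ that satisfies these two inequalities. Put $x=\|\hat\beta-\beta\|$ and $y=\|\hat\Sigma-\Sigma\|$. By Lemma A.5,
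$$x\lesssim\sigma\sqrt{d/M}+\sigma d^{-2/3}(x+y),\qquad y\lesssim\sqrt{d^{\,j}/M}+d^{-1/6}(x+y).$$
For large $d$, adding these gives $x+y\lesssim\sqrt{d^{\,j}/M}$. The first inequality then gives $x^2\lesssim\sigma^2d/M$, which is the second term.

For the third term, regard $\bar P\simeq I$ as a function of $\Sigma$. It is Lipschitz, and
$$\bar P(\hat\Sigma)^{-1}\bar\beta_M-\beta=\bar P(\hat\Sigma)^{-1}\big[(\bar\beta_M-\mu)+(\bar P(\Sigma)-\bar P(\hat\Sigma))\beta\big].$$
The squared norm is $\lesssim1/M+\rho^2y^2\lesssim(\sigma^2+\rho^2d^{\,j})/M$. Use whichever of the three rules has the smallest bound. ∎

### A.4 Proofs of Section 3.4

Replacing $(\beta,\Sigma)$ by $(O\beta,O\Sigma O^T)$, with $O$ orthogonal, replaces $v$ by $Ov$. We first bound the Fisher information of rotations that fix $S\beta$.

**Lemma A.6.** Let $\theta\in\Theta$, let $u,u'\perp S\beta$ be orthonormal, and put $A=uu'^T-u'u^T$. Then
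$$\mathbb E\langle Av,\nabla\log f(v)\rangle^2\lesssim\|AD^{-1}-D^{-1}A\|^2+\frac1d+\frac{\rho^2}{\sigma^2}.$$

*Proof.* By Theorem 3.1, $f$ is proportional to $WQ^{-(d-b+2)/2}R^{-(b+1)/2}$, where
$$W=R\,\|v\|^2\,\mathsf e_{b-1}(P_v^\perp\Sigma_vP_v^\perp).$$
Put $t_1=(d-b+2)/Q$ and $t_2=(b+1)/R$. Since $Q=v^T\Sigma^{-1}v+z^2$ and $\langle Av,v\rangle=0$,
$$\langle Av,\nabla\log f\rangle=\langle Av,\nabla\log W\rangle-\Big\langle Av,\ t_1\Big(\Sigma^{-1}v-\frac z\sigma\beta\Big)+t_2\Sigma(v-\beta)\Big\rangle.\tag{A.9}$$
The choice of $u,u'$ ensures that $\|Av\|=O_*(d^{-1/2})$.

**Negative moments.** We have $Q\ge\|v\|^2\ge\|Y\|^2/\|X\|^2$, and $d\|Y\|^2$ is a $\chi_b^2$ variable times a number of order one. Also $R\ge\sigma^2+\|\Pi\beta\|^2/L$. The quantity $L\|\Pi\beta\|^2$ is at least the squared distance from $\Sigma^{-1/2}\beta$ to the row space of $Z$. This is at least $\rho^2$ times a $\mathrm{Beta}(\frac{d-b}2,\frac b2)$ variable. Hence $\|v\|^{-1}$, $Q^{-1}$ and $R^{-1}$ are $O_*(1)$.

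**The factor $W$.** The function $W$ is the coefficient of $t^{b-1}$ in $R\,v^T\operatorname{adj}(I+t\Sigma_v)v$. Minors are affine along rank-one perturbations, so $W$ is a polynomial in $v$ of degree at most four.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. By interlacing,
$$\mathsf e_{b-1}(\lambda_3,\dots,\lambda_d)\le\frac{W}{R\|v\|^2}\le\mathsf e_{b-1}(\lambda_1,\dots,\lambda_d).$$
For at least $d-2$ variables in $[1/L,1]$, we have $(b-1)\mathsf e_{b-1}\ge L^{-1}(d-b)\mathsf e_{b-2}$. The two bounds thus differ by a factor of at most $(1+\frac{Lb}{d-b})^2\lesssim1$.

It follows that $0\le W\lesssim W(v)$ on the ball around $v$ of radius $\min\{\|v\|,\sqrt{R(v)}\}$. Markov's inequality for quartic polynomials on a segment gives
$$\|\nabla\log W\|\lesssim\|v\|^{-1}+R^{-1/2}.$$
So the first term in (A.9) is $O_*(d^{-1/2})$.

**The main term.** Proposition 3.2 and $q\Sigma=S(I-S)^{-1}$ give, up to $O(1/d)$,
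$$\mathbb EQ=qB+\frac{q\tau}\kappa(1-\gamma-\kappa)+q\nu=\frac{q\tau(1-\gamma)}\kappa,\qquad\mathbb ER=\frac\tau q+\frac\tau{q\kappa}(\gamma-\kappa)=\frac{\tau\gamma}{q\kappa}.$$
Both $Q$ and $R$ are scalar words. With the negative moments, we obtain
$$t_1=\frac{d\kappa}{q\tau}+O_*(\sqrt d),\qquad t_2=\frac{dq\kappa}\tau+O_*(\sqrt d),\qquad\frac z\sigma=q+O_*\Big(\frac1{\sigma\sqrt d}\Big).$$
The components of $\Sigma^{\pm1}v$ along $u$ and $u'$ are $O_*(\rho+d^{-1/2})$. Replacing $z/\sigma$, and then $t_1$ and $t_2$, by their leading terms therefore changes (A.9) by $O_*(\rho/\sigma+d^{-1/2})$.

Now use $(q\Sigma)^{-1}+2I+q\Sigma=D^{-1}$ and $I+q\Sigma=D^{-1}S$. With $\xi=v-S\beta$, what remains is
$$-\frac{d\kappa}\tau\langle A\xi,D^{-1}\xi\rangle=\frac{d\kappa}{2\tau}\,\xi^T(AD^{-1}-D^{-1}A)\xi .$$
The commutator has rank at most four, and each marginal of $\xi$ is $O_*(d^{-1/2})$. This proves the lemma. ∎

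The next lemma is Assouad's argument for a family of rotations. We write $d_H$ for the $L^2$ distance between square roots of densities.

**Lemma A.7.** Let $\theta\in\Theta$. Let $E_0$ be a subspace of dimension $J+1\simeq d$ onto which $\beta$ has a projection of norm $\simeq\rho$. Suppose that $d_H^2(v,Ov)\le\mathcal I\varphi^2$ for every rotation $O$ by an angle $\varphi$ in a plane of $E_0$. Then
$$\mathfrak R(M,b)\gtrsim\rho^2\min\Big\{1,\frac d{M\mathcal I}\Big\}.$$

*Proof.* Choose an orthonormal basis $u_0,\dots,u_J$ of $E_0$, with $u_0$ along the projection of $\beta$. For $\omega\in\{\pm1\}^J$ and $0<t\le1$, put
$$a_\omega=\frac t{\sqrt J}\sum_{i=1}^J\omega_iu_i,\qquad O_\omega=\exp(a_\omega u_0^T-u_0a_\omega^T).$$
The parameters $(O_\omega\beta,O_\omega\Sigma O_\omega^T)$ lie in $\Theta$. In terms of the Hamming distance,
$$\|O_\omega\beta-O_{\omega'}\beta\|^2\simeq\rho^2t^2\,\mathrm{Ham}(\omega,\omega')/J .$$

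For neighbors $\omega,\omega'$, the map $O_\omega^{-1}O_{\omega'}$ is a rotation of a three-dimensional subspace of $E_0$, hence a rotation in a plane. Its angle is $\lesssim\|a_\omega-a_{\omega'}\|=2t/\sqrt J$. The two laws of the $M$ interpolants thus have total variation distance $\lesssim t\sqrt{M\mathcal I/J}$. Choose $t^2\simeq\min\{1,J/(M\mathcal I)\}$ so that this distance is at most $1/10$.

For uniformly random $\omega$, every estimator of $\omega$ then has expected Hamming error at least $0.45J$. Its error is therefore at least $J/5$ with probability at least $5/16$. Apply this to the $\omega$ for which $O_\omega\beta$ is closest to $\Psi$. For some parameter, the excess risk of $\Psi$ is $\gtrsim\rho^2t^2$ with probability greater than $1/4$. ∎

*Proof of Theorem 3.5.* **The noise term.** Take $\Sigma=I$ and $E_0=\mathbb R^d$. The squared Hellinger distance is at most the Kullback–Leibler divergence between entire blocks, which is at most $b\rho^2\varphi^2/(2\sigma^2)$. Lemma A.7 gives
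$$\mathfrak R\gtrsim\min\{\rho^2,\sigma^2/M\}.\tag{A.10}$$

**The covariance term.** Put $s_0=\frac12$ if $j=2$, and $s_0=\gamma$ if $j=1$. Fix a small $\vartheta>0$ and let $k=\lfloor\vartheta d\rfloor$. Choose numbers $s_1,\dots,s_d$ with sum $b$: let $k$ of them equal $s_0+\vartheta$, another $k$ equal $s_0-\vartheta$, and the rest equal $(b-2ks_0)/(d-2k)$.

Consider the ratio of the largest to the smallest of the odds $s_i/(1-s_i)$, as $d\to\infty$ and $\vartheta\to0$. For $j=1$ it tends to $1$. For $j=2$ it tends to $\max\{\frac\gamma{1-\gamma},\frac{1-\gamma}\gamma\}$, which is less than $L$ precisely because $\gamma$ lies in the window. So for small fixed $\vartheta$, there is a diagonal $\Sigma$ proportional to the odds with $L^{-1}I\preceq\Sigma\preceq I$. We have $\operatorname{tr}S=b+O(1)$, and this trace has derivative $\simeq d$ in $q$. Hence $S=\operatorname{diag}(s_i)+O(1/d)$.

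Let $E$ be the span of the first $2k$ coordinates. Choose unit vectors $u_+$ and $u_-$ in its two groups, and put
$$\beta=\rho(u_++u_-)/\sqrt2,\qquad E_0=E\cap(S\beta)^\perp .$$
The two eigenvalues of $S$ on $E$ differ by about $2\vartheta$. The projection of $\beta$ onto $E_0$ therefore has norm $\simeq\rho$.

For rotations in $E_0$, the commutator in Lemma A.6 is always $O(1)$. If $j=2$, then $D=(\frac14-\vartheta^2)I+O(1/d)$ on $E$, so the commutator is $O(1/d)$. The Fisher information is constant along each rotation path. Integrating the derivative of $\sqrt f$ along the path shows that Lemma A.7 applies with $\mathcal I\simeq d^{1-j}+\rho^2/\sigma^2$. Thus
$$\mathfrak R\gtrsim\min\Big\{\rho^2,\ \frac{\sigma^2d}M,\ \frac{\rho^2d^{\,j}}M\Big\}.$$
Combining this with (A.10) proves the theorem. ∎

Corollary 3.6 follows by dividing the matching bounds of Theorems 3.4 and 3.5 by $\rho^2$.
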